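# A Necessary and Sufficient Condition for Almost Sure Convergence of Pseudo-Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-Bayes factor compares Bayesian models through their leave-one-out predictive densities. Chatterjee and Bhattacharya (2020) asserted that, for dependent data and misspecified models, its logarithm divided by the sample size converges almost surely to minus the Kullback–Leibler divergence rate. We show that this can fail under their hypotheses, and we determine when it holds.

Under a one-sided form of their sieve condition and a lower envelope condition, the asserted limit holds if and only if two independent posterior draws eventually make the same predictions. The parameter space needs no topology, the divergence need not attain its infimum, and the posterior need not converge. For exponential convergence in favour of the true model, that model needs no sieve at all.

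For smooth models of independent, identically distributed data, the limit exists exactly when the optimal density is unique. When it is not unique, we find all almost sure limit points under a nonlattice condition. They form an interval determined by ties among at most three optimal densities. A continuum of optimal densities can restore convergence: for a normal mean on the unit sphere of $\mathbb R^d$, it does so exactly when $d\ge3$.

## 1 Introduction

Two Bayesian models are usually compared through the Bayes factor (BF), the ratio of the marginal densities that they assign to the data (Kass and Raftery, 1995). Its first-order behaviour is well understood. Under the conditions of Shalizi (2009), which allow dependence and misspecification, the BF of a model against the truth has almost sure exponential rate $-h(\Theta)$ (Chatterjee, Maitra and Bhattacharya, 2020). Here $h(\Theta)$ is the essential infimum, under the prior, of the Kullback–Leibler (KL) divergence rate $h(\theta)$.

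Geisser and Eddy (1979) replaced the marginal density by a product of leave-one-out predictive densities. The resulting pseudo-Bayes factor (PBF) is easier to compute and less sensitive to the prior. Theorem 1 of Chatterjee and Bhattacharya (2020), henceforth CB, asserts that the forward PBF of a model $\mathcal M$ against the true model $\mathcal M_0$ satisfies

$$\frac1n\log FPBF^{(n)}(\mathcal M,\mathcal M_0)\longrightarrow-h(\tilde\theta)\quad\text{almost surely.}\tag{1.1}$$

They assume Shalizi's seven conditions, complete separable parameter spaces, bounded continuous densities, and a minimizer $\tilde\theta$ of $h$, which their proof takes to be unique. The proof finds the limit of the $i$-th predictive density for each fixed $i$ and then averages over $i\le n$. That step needs uniformity in $i$, which the hypotheses do not provide.

We know of no other almost sure result of comparable scope. Gelfand and Dey (1994) gave expansions for regular models, Watanabe (2010) treated singular models, and Sivula et al. (2020) studied the sampling variability of the PBF. Choi, Spencer and Dey (2026) and Kepplinger, Vidyashankar and Dey (2026) prove selection consistency and distributional limits for leave-one-out scores, assuming independent and identically distributed (iid) data and a unique, separated optimum. Høgsgaard, Rebeschini and Wegel (2026) prove a deterministic leave-one-out inequality for finite dictionaries, which requires a bounded loss and a sufficiently high temperature. For non-unique optima, Berk (1966) observed that the posterior can oscillate forever, and Nagayasu and Watanabe (2020) expanded the marginal likelihood. Neither describes the sample paths of the PBF.

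In this article we obtain the following results.

1. For general dependent data we give a necessary and sufficient condition for the limit (1.1), without assuming that a minimizer exists (Theorems 2 and 4).
2. We prove exponential convergence in favour of the true model with no sieve, entropy or posterior consistency assumption on that model (Theorems 3 and 4(a)).
3. For smooth iid models with several minimizers, we decide when the limit exists and compute the set of limit points under a nonlattice condition (Theorem 6).
4. We give a Gaussian regression that satisfies all the hypotheses of CB and violates (1.1) (Theorem 9). Some additional hypothesis, such as our envelope condition, is therefore unavoidable.

Section 2 fixes the setup and Section 3 states the assumptions. Section 4 contains the general convergence theory, and Section 5 treats non-unique minimizers. Illustrations follow in Section 6 and counterexamples in Section 7. Section 8 concludes. Two proofs are given in the Appendix.

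## 2 Preliminaries and general setup

### 2.1 Forward regression problem

We observe responses $y_i$ with fixed or random covariates $x_i$. Let $\mathcal F_i$ be generated by the first $i$ pairs. Let $p_i$ be the true conditional density of $y_i$ given $x_i$ and $\mathcal F_{i-1}$, evaluated at $y_i$. All probabilities refer to the true process, and conditional expectations are computed from regular conditional distributions.

A model $\mathcal M$ consists of a measurable space $\Theta$, a proper prior $\pi$, and positive, jointly measurable conditional densities

$$f_i(\theta)=f(y_i\mid\theta,x_i,y_1,\dots,y_{i-1}).$$

Put $\ell_i(\theta)=\log\{f_i(\theta)/p_i\}$. Then

$$E[e^{\ell_i(\theta)}\mid\mathcal F_{i-1}]\le1.\tag{2.1}$$

The likelihood ratio, its prior integral and the posterior are

$$R_n(\theta)=\exp\sum_{i=1}^n\ell_i(\theta),\qquad Z_n=\int R_n\,d\pi,\qquad d\pi_n=\frac{R_n}{Z_n}\,d\pi .$$

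We write $\langle\cdot\rangle$ for integration with respect to $\pi_n$. Sums over $i$ run from $1$ to $n$.

### 2.2 Forward pseudo-Bayes factor

As in CB, the leave-one-out posterior deletes one factor of the likelihood: $d\pi_{n,-i}\propto\prod_{j\le n,\,j\ne i}f_j\,d\pi$. Its normalizing constant is finite almost surely, by (2.1). The cross-validation density has the familiar harmonic mean form (Gelfand and Dey, 1994)

$$c_{n,i}=\int f_i\,d\pi_{n,-i}=\frac1{\langle1/f_i\rangle}.\tag{2.2}$$

Define

$$\Lambda_n=\Lambda_n(\mathcal M)=\frac1n\sum_i\log\frac{c_{n,i}}{p_i}.$$

The forward PBF is then given by

$$\frac1n\log FPBF^{(n)}(\mathcal M_1,\mathcal M_2)=\Lambda_n(\mathcal M_1)-\Lambda_n(\mathcal M_2).\tag{2.3}$$

### 2.3 Predictive spread of the posterior

We measure the disagreement between two parameter values by

$$D_n(\theta,\theta')=\frac1n\sum_iE\big[1\wedge|\ell_i(\theta)-\ell_i(\theta')|\;\big|\;\mathcal F_{i-1}\big].$$

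The *predictive spread* of the posterior is

$$V_n=\iint D_n(\theta,\theta')\,d\pi_n(\theta)\,d\pi_n(\theta').$$

It involves only the full posterior. By the *iid case* we mean that the pairs $(x_i,y_i)$ are iid and $f_i(\theta)=f(y_i\mid\theta,x_i)$. In that case $D_n$ is a nonrandom pseudometric that does not depend on $n$. The condition $V_n\to0$ then says that the posterior concentrates in small balls, whose centres may keep moving.

We write $\hat D_n$ and $\hat V_n$ for the same quantities with the conditional expectations omitted.

## 3 Assumptions and their relation to Shalizi's approach

Call a nonnegative sequence $(b_i)$ *uniformly integrable on average* if

$$\lim_{t\to\infty}\limsup_{n\to\infty}\frac1n\sum_ib_i1\{b_i>t\}=0\quad\text{almost surely.}$$

Integrable stationary ergodic sequences have this property, and it is preserved under addition. Our assumptions involve a finite constant $h_*$, and all limits in them are almost sure.

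**(C1)** $\liminf_n n^{-1}\log Z_n\ge-h_*$.

**(C2)** For every $\varepsilon>0$, $\pi_n\{\theta:n^{-1}\log R_n(\theta)>-h_*+\varepsilon\}\to0$.

**(C3)** There are a set $A$ with $\pi(A)>0$ and an adapted sequence $b_i\ge0$, uniformly integrable on average, such that $\ell_i(\theta)\ge-b_i$ for all $\theta\in A$, and

$$\pi_n(A)\to1,\qquad\frac1n\sum_i\log\pi_{n,-i}(A)\to0.\tag{3.1}$$

Condition (3.1) is automatic for $A=\Theta$. Smaller sets serve to handle unbounded parameter spaces. If $c^A_{n,i}$ is computed from the prior $\pi(\cdot\mid A)$, then

$$c_{n,i}=c^A_{n,i}\,\pi_{n,-i}(A)/\pi_n(A).$$

Conditioning the prior on $A$ therefore changes $\Lambda_n$ and $V_n$ by $o(1)$, and it preserves (C1) and (C2). *In proofs that use (C3), we may thus take $A=\Theta$.*

Shalizi's conditions are labelled (S1)–(S7) in CB. The first four require measurability, existence of the divergence rate $h(\theta)$, the almost sure limit $n^{-1}\log R_n(\theta)\to-h(\theta)$ for each $\theta$, and $h(\Theta)<\infty$. By Fubini's theorem and Fatou's lemma they imply (C1) with $h_*=h(\Theta)$ (Shalizi, 2009, Lemma 3).

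The other three conditions concern sieves $\mathcal G_n$ of large prior mass on which that limit is uniform. We need only a one-sided bound. Given (C1), condition (C2) holds whenever, for some $\gamma>h_*$,

$$\pi(\mathcal G_n^c)=O(e^{-\gamma n}),\qquad\limsup_n\sup_{\theta\in\mathcal G_n}\frac1n\log R_n(\theta)\le-h_*\quad\text{almost surely.}$$

Indeed, $E\int_{\mathcal G_n^c}R_n\,d\pi\le\pi(\mathcal G_n^c)$, so Markov's inequality and the Borel–Cantelli lemma give $\pi_n(\mathcal G_n^c)\to0$.

The next lemma rests on the same standard principle, that sets of exponentially small prior mass can be ignored (see Barron, Schervish and Wasserman, 1999).

**Lemma 1.** *Under (C1) and (C2), the following hold almost surely.*

*(i) For every $\varepsilon>0$, $\pi_n\{|n^{-1}\log R_n+h_*|\le\varepsilon\}\to1$.*

*(ii) For every positive integer $t$, $\pi_n\{n^{-1}\sum_i\ell_i1\{\ell_i>t\}\le4e^{-t/2}\}\to1$.*

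*(iii) $V_n-\hat V_n\to0$.*

*Proof.* The posterior mass of $\{R_n<e^{-n(h_*+\varepsilon)}\}$ is at most $e^{-n(h_*+\varepsilon)}/Z_n$, which tends to zero by (C1). Together with (C2), this proves (i).

Now let $E_n\subseteq\Theta^2$ be jointly measurable random sets such that $P\{(\theta,\theta')\in E_n\}\le2e^{-cn}$ for all $\theta,\theta'$, where $c>0$. By Fubini's theorem, Markov's inequality and Borel–Cantelli, $(\pi\times\pi)(E_n)\le e^{-cn/2}$ eventually. On the set in (i) we have $d\pi_n/d\pi\le e^{2\varepsilon n}$ eventually. Taking $\varepsilon=c/10$ gives

$$(\pi_n\times\pi_n)(E_n)\le o(1)+e^{4\varepsilon n-cn/2}\to0.\tag{3.2}$$

By (2.1), the conditional mean of $\exp(\frac12\ell_i1\{\ell_i>t\})$ is at most $1+e^{-t/2}$. Hence, for each $\theta$,

$$P\Big\{\frac1n\sum_i\ell_i1\{\ell_i>t\}>4e^{-t/2}\Big\}\le\exp(-ne^{-t/2}),\tag{3.3}$$

and (ii) follows from (3.2).

Finally, Azuma's inequality gives $P\{|D_n-\hat D_n|>\varepsilon\}\le2e^{-n\varepsilon^2/2}$ for each pair $(\theta,\theta')$. Since $D_n$ and $\hat D_n$ lie in $[0,1]$, (3.2) also proves (iii). ∎

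Part (i) and (C1) imply $n^{-1}\log Z_n\to-h_*$. Thus the BF always has its expected limit under (C1) and (C2).

## 4 Convergence of PBF in forward problems

We begin with the criterion for a single model. No stationarity or mixing is assumed.

**Theorem 2.** *Assume (C1) and (C2).*

*(a) Almost surely,*

$$\limsup_{n\to\infty}\Big(\Lambda_n+\frac{V_n^2}{4e}\Big)\le-h_*.$$

*(b) Assume also (C3). Then, on a single event of probability one and along every subsequence,*

$$\Lambda_n\to-h_*\quad\Longleftrightarrow\quad V_n\to0.$$

*Proof.* By Lemma 1(iii) we may work with $\hat V_n$. Put $u_i(\theta)=c_{n,i}/f_i(\theta)$. By (2.2),

$$\langle u_i\rangle=1,\qquad\frac1n\sum_i\log u_i(\theta)=\Lambda_n-\frac1n\log R_n(\theta).\tag{4.1}$$

(a) Fix $\varepsilon>0$. Let $G_n$ be the set in Lemma 1(i), and write $\langle\cdot\rangle_G$ for the posterior mean conditional on $G_n$. For $u>0$,

$$u-1-\log u\ge e^{-1}(1\wedge|\log u|)^2 .$$

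Apply this to $u_i$, and average over $i$ and over $G_n$. Since $\langle u_i\rangle_G\le1/\pi_n(G_n)$, equation (4.1) gives

$$\frac1{en}\sum_i\big\langle(1\wedge|\log u_i|)^2\big\rangle_G\le\frac1{\pi_n(G_n)}-1-h_*+\varepsilon-\Lambda_n.$$

On the other hand, $\ell_i(\theta)-\ell_i(\theta')=\log u_i(\theta')-\log u_i(\theta)$. The triangle and Cauchy–Schwarz inequalities therefore give

$$\frac{\hat V_n^2}4\le\frac1n\sum_i\big\langle(1\wedge|\log u_i|)^2\big\rangle\le\frac1n\sum_i\big\langle(1\wedge|\log u_i|)^2\big\rangle_G+\pi_n(G_n^c).$$

Combine the last two displays, let $n\to\infty$, and then let $\varepsilon\to0$.

(b) The forward implication follows from (a). For the converse take $A=\Theta$, fix a positive integer $t$, and put

$$\delta_i(\theta)=\int1\wedge|\ell_i(\theta)-\ell_i(\theta')|\,d\pi_n(\theta').$$

By (2.2),

$$-\log u_i(\theta)=\log\int e^{\ell_i(\theta)-\ell_i(\theta')}\,d\pi_n(\theta'),$$

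and the exponent is at most $\ell_i(\theta)+b_i$.

Suppose that $\ell_i(\theta)\le t$ and $b_i\le t$. Since $e^z-1\le e^{2t}(1\wedge|z|)$ for $z\le2t$, we get $-\log u_i\le e^{2t}\delta_i$. Otherwise $\max(\ell_i,b_i)>t$, and we use $-\log u_i\le2\max(\ell_i,b_i)$. In both cases,

$$-\log u_i\le e^{2t}\delta_i+2\ell_i1\{\ell_i>t\}+2b_i1\{b_i>t\}.\tag{4.2}$$

The intersection of the sets in Lemma 1(i) and (ii) eventually has posterior mass at least $1/2$. Average (4.2) over $i$ and over the posterior conditioned on this intersection. With (4.1), this yields

$$\Lambda_n\ge-h_*-\varepsilon-2e^{2t}\hat V_n-8e^{-t/2}-\frac2n\sum_ib_i1\{b_i>t\}$$

for all large $n$. Pass to the limit along a subsequence on which $\hat V_n\to0$, and then let $\varepsilon\to0$ and $t\to\infty$. We obtain $\liminf\Lambda_n\ge-h_*$ along that subsequence, and (a) gives the matching upper bound. ∎

For a correctly specified or convex model, the lower bound holds for a different reason. It then needs neither (C2) nor any information about where the posterior concentrates.

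**Theorem 3.** *Assume (C1) and (C3). Suppose that a positive adapted sequence $(g_i)$ satisfies*

$$E\Big[\frac{g_i}{p_i}\,\Big|\,\mathcal F_{i-1}\Big]\le1,\qquad E\Big[\frac{f_i(\theta)}{g_i}\,\Big|\,\mathcal F_{i-1}\Big]\le1\ \text{ for all }\theta,\qquad\frac1n\sum_i\log\frac{g_i}{p_i}\to-h_*\ \text{ a.s.}\tag{4.3}$$

*Then $\liminf_n\Lambda_n\ge-h_*$ almost surely. If $h_*=0$, then (4.3) always holds with $g_i=p_i$.*

*Proof.* Take $A=\Theta$. Put $r_i=f_i/g_i$ and $b_i'=b_i+\log^+(g_i/p_i)$, so that $r_i\ge e^{-b_i'}$. The bound (3.3) used only (2.1), so it also applies to $\log(g_i/p_i)$. By Borel–Cantelli, $(b_i')$ is uniformly integrable on average.

Let $N_n=\int\prod_ir_i\,d\pi=Z_n\prod_i(p_i/g_i)$. By (C1) and (4.3), $\liminf n^{-1}\log N_n\ge0$.

Fix $K>1$ and $s>0$, put $\chi_i=1\{b_i'\le\log K\}$, and define

$$M_n=\int\prod_{i=1}^n\frac{r_i(\theta)+s\chi_i}{1+s}\,d\pi(\theta).$$

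Each factor is adapted and has conditional mean at most one. Hence $M_n$ is a nonnegative supermartingale, and $\sup_nM_n<\infty$ almost surely. Moreover,

$$\frac{M_n}{N_n}=(1+s)^{-n}\Big\langle\prod_i\Big(1+\frac{s\chi_i}{r_i}\Big)\Big\rangle.$$

We have $0\le\chi_i/r_i\le K$, and concavity gives $\log(1+sz)\ge(z/K)\log(1+sK)$ on $[0,K]$. Put $v_{n,i}=\langle1/r_i\rangle=g_i/c_{n,i}$. Jensen's inequality now yields

$$\frac{\log(1+sK)}K\cdot\frac1n\sum_i\chi_iv_{n,i}\le\log(1+s)+\frac1n\log\frac{M_n}{N_n}.$$

The last term has nonpositive upper limit. Letting $n\to\infty$, and then $s\to0$ along a sequence, we find

$$\limsup_n\frac1n\sum_i\chi_iv_{n,i}\le1.$$

Since $\log v\le v-1$ and $v_{n,i}\le e^{b_i'}$,

$$\log v_{n,i}\le\chi_iv_{n,i}-1+(1+b_i')1\{b_i'>\log K\}.$$

Average over $i$, let $n\to\infty$, and then let $K\to\infty$ through the integers. This gives $\limsup n^{-1}\sum_i\log(g_i/c_{n,i})\le0$. The last condition in (4.3) completes the proof. ∎

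Martingale arguments under KL support go back at least to Walker (2004), and mixing a likelihood ratio with a constant is a familiar device in testing by betting (Waudby-Smith and Ramdas, 2024). The device helps here because the first-order term in $s$ collects all $n$ leave-one-out likelihoods.

We can now state the result that replaces Theorem 1 of CB.

**Theorem 4 (Convergence of the forward PBF).** *Let $\mathcal M_0$ satisfy (C3), and (C1) with constant $0$. Let $\mathcal M$ satisfy (C1) and (C2) with constant $h_*$, and let $V_n$ be its predictive spread.*

*(a) Almost surely, $\limsup_nn^{-1}\log FPBF^{(n)}(\mathcal M,\mathcal M_0)\le-h_*$.*

*(b) Suppose also that $\mathcal M_0$ satisfies (C2) with constant $0$, and that $\mathcal M$ satisfies (C3). Then, almost surely,*

$$\frac1n\log FPBF^{(n)}(\mathcal M,\mathcal M_0)\to-h_*\quad\Longleftrightarrow\quad V_n\to0.$$

*(c) Under the conditions of (b), both statements hold almost surely in each of the following cases.*

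- *(i) $h_*=0$.*
- *(ii) We are in the iid case, and $h_*$ is the infimum of the KL divergence from the truth over finite mixtures of the densities of $\mathcal M$. The infimum need not be attained.*
- *(iii) $\Theta$ is a separable metric space, the functions $\ell_i(\cdot)$ are continuous and form a stationary ergodic sequence, and almost surely $\pi_n$ converges weakly to a point mass at a fixed $\tilde\theta$.*

*Proof.* Theorem 3 gives $\liminf\Lambda_n(\mathcal M_0)\ge0$, and Theorem 2(a) gives $\limsup\Lambda_n(\mathcal M)\le-h_*$. With (2.3), this proves (a).

Under the conditions of (b), Theorem 2(a) also applies to $\mathcal M_0$, so $\Lambda_n(\mathcal M_0)\to0$. Part (b) is then Theorem 2(b).

In case (i), Theorems 2(a) and 3 give $\Lambda_n(\mathcal M)\to-h_*$.

For case (ii) we use the reverse information projection (Li, 1999; see also Lardy, Grünwald and Harremoës, 2024). If $\mathcal C$ is a convex set of densities and $\inf_{f\in\mathcal C}E\log(p/f)=h_*<\infty$, then there is a sub-probability density $g$ with $E\log(p/g)=h_*$ and $E(f/g)\le1$ for all $f\in\mathcal C$. Apply this to the joint densities of $(x_i,y_i)$. The strong law then gives (4.3), and Theorem 3 applies again.

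In case (iii), let $U_\rho$ be the ball of radius $\rho$ about $\tilde\theta$, and put $\omega_i(\rho)=\sup_{\theta\in U_\rho}1\wedge|\ell_i(\theta)-\ell_i(\tilde\theta)|$. By the ergodic theorem,

$$\hat V_n\le2\pi_n(U_\rho^c)+\frac2n\sum_i\omega_i(\rho)\to2E\omega_1(\rho).$$

The right side tends to zero with $\rho$, by bounded convergence. ∎

**Remark 5.** If $\mathcal M_1$ and $\mathcal M_2$ satisfy (C1)–(C3) with constants $h_1,h_2$ and have vanishing predictive spreads, then (2.3) gives $n^{-1}\log FPBF^{(n)}(\mathcal M_1,\mathcal M_2)\to-(h_1-h_2)$ almost surely. Part (a) of Theorem 4 asks for much less: no sieve for the true model, and no envelope or minimizer for its competitor.

The quantity $\hat V_n$ is a truncated relative of the functional variance per observation, which appears as a correction term in Watanabe (2010). Theorem 2 shows that it also decides whether the leading term is correct.

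## 5 Convergence results for PBF when the minimizer is not unique

We now work in the iid case, where $h(\theta)=-E\ell_1(\theta)$, under the following conditions.

**(R1)** $\Theta\subset\mathbb R^d$ is compact, $\ell_1$ is continuous in $\theta$, and $E\sup_\theta|\ell_1(\theta)|<\infty$.

**(R2)** The minimum $h_*$ of $h$ is attained at exactly $m$ points $\theta_1,\dots,\theta_m$. They are interior points, and the Hessians $H_j=\nabla^2h(\theta_j)$ are positive definite. Near each $\theta_j$, the prior has a positive continuous density, $\ell_1$ is three times continuously differentiable, and $\ell_1$ and these derivatives are dominated by a square integrable variable.

We also allow a finite $\Theta$ with positive prior masses and square integrable $\ell_1(\theta)$. For a probability vector $w=(w_1,\dots,w_m)$, define

$$\Phi(w)=-E\log\sum_{j=1}^mw_je^{-\ell_1(\theta_j)}.$$

By Jensen's inequality, $\Phi(w)\le-h_*$. Equality holds exactly when the variables $\ell_1(\theta_j)$ with $w_j>0$ coincide almost surely. A random vector is called *nonlattice* if its characteristic function has modulus less than one away from the origin.

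**Theorem 6.** *Assume (R1) and (R2), or the finite alternative.*

*(a) Almost surely, $\limsup_n\Lambda_n=-h_*$. If $\ell_1(\theta_1)=\dots=\ell_1(\theta_m)$ almost surely, then $\Lambda_n\to-h_*$ almost surely. Otherwise $\liminf_n\Lambda_n<-h_*$ almost surely.*

*(b) Suppose that $m\ge2$ and that $(\ell_1(\theta_j)-\ell_1(\theta_1))_{2\le j\le m}$ is nonlattice. Then, almost surely, the set of limit points of $\Lambda_n$ is the interval*

$$\Big[\min\{\Phi(w):w\text{ has at most three nonzero entries}\},\ -h_*\Big].$$

*The same statements hold for $n^{-1}\log FPBF^{(n)}(\mathcal M,\mathcal M_0)$, for any $\mathcal M_0$ as in Theorem 4(b).*

*Proof.* The last assertion follows from $\Lambda_n(\mathcal M_0)\to0$. Choose disjoint small balls $U_j$ about the $\theta_j$, and put $w_{n,j}=\pi_n(U_j)/\pi_n(\bigcup_kU_k)$.

*Step 1: reduction to the weights.* For a probability measure $\nu$ on $\Theta$, let $\psi_i(\nu)=-\log\int e^{-\ell_i}d\nu$. These measures form a compact metrizable space under weak convergence. On it, $\psi_i$ is continuous and bounded in absolute value by $\sup_\theta|\ell_i|$. By the uniform strong law, $n^{-1}\sum_i\psi_i$ converges uniformly to the continuous function $E\psi_1$.

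By (2.2), $\Lambda_n=n^{-1}\sum_i\psi_i(\pi_n)$. The uniform strong law for the $\ell_i$ also shows that $\pi_n$ concentrates on every neighbourhood of $\{\theta_1,\dots,\theta_m\}$. Hence

$$\Lambda_n-\Phi(w_n)\to0\quad\text{almost surely.}\tag{5.1}$$

It remains to study the limit points of $w_n$.

*Step 2: an almost sure Laplace approximation.* Put $\Xi_{n,j}=\sum_i\nabla\ell_i(\theta_j)$ and $a_n=\sqrt{n\log\log n}$. The scores are centred, so $|\Xi_{n,j}|=O(a_n)$ by the law of the iterated logarithm. Apply that law to the second derivatives, and the strong law to the envelope of the third derivatives. Taylor's formula then gives, uniformly for $\theta_j+v\in U_j$,

$$\log\frac{R_n(\theta_j+v)}{R_n(\theta_j)}=v^{\mathsf T}\Xi_{n,j}-\frac n2v^{\mathsf T}H_jv+O(a_n|v|^2+n|v|^3),$$

with nonrandom implied constants for all large $n$.

For $|v|\le n^{-1/2}\log n$, the remainder is $o(1)$. On the rest of $U_j$ the right side is at most $-c\log^2n$ for some $c>0$, provided the balls are small enough. That region therefore contributes $o(n^{-d/2})R_n(\theta_j)$ to the integral of $R_n$. Since $|\Xi_{n,j}|/\sqrt n=o(\log n)$, Gaussian integration gives

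$$\int_{U_j}R_n\,d\pi=(1+o(1))\,C_j\,n^{-d/2}R_n(\theta_j)\exp\Big(\frac{\Xi_{n,j}^{\mathsf T}H_j^{-1}\Xi_{n,j}}{2n}\Big),$$

with constants $C_j>0$. Writing $\Xi_n=(\Xi_{n,1},\dots,\Xi_{n,m})$, we obtain

$$\log\frac{w_{n,j}}{w_{n,k}}=\sum_i\{\ell_i(\theta_j)-\ell_i(\theta_k)\}+Q_{jk}(\Xi_n/\sqrt n)+o(1),\tag{5.2}$$

where the $Q_{jk}$ are fixed polynomials of degree at most two. For finite $\Theta$, (5.2) holds with constant $Q_{jk}$, and the scores are omitted below.

*Step 3: ties that recur.* Put $\lambda_j=\ell_1(\theta_j)+h_*$. The convex hull $\mathcal P$ of these centred variables is a polytope in $L^2$. Let $F$ be a face of dimension $k\le2$, possibly $\mathcal P$ itself. Put $J=\{j:\lambda_j\in F\}$, and relabel so that $1\in J$.

Let $X$ consist of $k$ linearly independent differences $\lambda_j-\lambda_1$ with $j\in J$. Let $W$ consist of all the differences $\lambda_j-\lambda_1$ and all the scores $\nabla\ell_1(\theta_j)$. Denote by $S_n$ and $T_n$ the corresponding sums over the first $n$ observations.

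There is a $\zeta\in L^2$ such that $E(\zeta\lambda_j)$ is maximal exactly for $j\in J$. Then $E[\zeta(X,W)]=(0,v)$, where the coordinate of $v$ belonging to $\lambda_j-\lambda_1$ is negative for each $j\notin J$. The vector $(0,v)$ is orthogonal to the kernel of the covariance matrix of $(X,W)$, so it lies in the range of that matrix.

By Lemma 10 in Appendix A, for any $z\in\mathbb R^k$ and $\eta>0$, almost surely

$$|S_n-z|<\rho\quad\text{and}\quad|T_n/\sqrt n-v|<\eta\qquad\text{for infinitely many }n.\tag{5.3}$$

Here $\rho>0$ is arbitrary if $X$ is nonlattice, and some finite $\rho$ always works if $k\le1$.

Take $\eta$ small. At the times in (5.3), formula (5.2) shows that $\log(w_{n,j}/w_{n,1})$ stays bounded for $j\in J$ and tends to $-\infty$ for $j\notin J$. So $w_n$ has a limit point with support exactly $J$.

If $F$ is a vertex, then $\Phi=-h_*$ at this limit point, which gives the upper limit in (a). If all the $\lambda_j$ coincide, then $\Phi\equiv-h_*$. Otherwise we may take $F$ to be an edge, and $\Phi<-h_*$ at the resulting limit point. By (5.1), this proves (a).

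Under the hypothesis of (b), $\mathcal P$ is a simplex with $m$ vertices. Every set $J$ of $\min(3,m)$ indices then spans a face, and the corresponding $X$ is nonlattice. Let $w$ have support $J$, and let $\xi$ be the score part of $v$. Choose

$$z_j=\log(w_j/w_1)-Q_{j1}(\xi),\qquad j\in J\setminus\{1\}.$$

Letting $\rho$ and $\eta$ tend to zero in (5.3) shows that $w$ is almost surely a limit point of $w_n$. Apply this to a countable dense set of such $w$. Since the set of limit points is closed, it almost surely contains every $w$ with at most three nonzero entries.

*Step 4: ties among four do not recur.* Suppose that a limit point of $w_n$ has four positive entries. By (5.2), the associated three-dimensional walk of differences is then $O(\log\log n)$ along a subsequence. This walk is nondegenerate. By (A.1), the probability that it lies within $\log n$ of the origin at time $n$ is $O(n^{-3/2}\log^3n)$, which is summable. So almost surely there is no such limit point.

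The probability vectors with at most three nonzero entries form a compact connected set. Its image under the continuous map $\Phi$ is the stated interval, and (5.1) proves (b). ∎

**Remark 7.** The number three comes from the recurrence of centred random walks in dimensions one and two, and their transience in dimension three. It does affect the answer. Let the truth be $N(0,I_m)$, and let the model consist of the $m$ laws $N(e_j,I_m)$, where the $e_j$ are the coordinate vectors. By convexity and symmetry, the minimum of $\Phi$ over vectors with at most $s$ nonzero entries is

$$-\frac12-E\log\Big(\frac1s\sum_{j\le s}e^{-Y_j}\Big),\qquad Y_j\ \text{iid }N(0,1).$$

By Jensen's inequality, this is strictly decreasing in $s$.

## 6 Illustrations of PBF convergence in forward regression problems

### 6.1 Linear, quadratic and autoregressive regression

The next result covers unbounded parameter spaces and nonstationary designs.

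**Theorem 8.** *Let $\Theta\subseteq\mathbb R^d$ be open and convex, and let each $\ell_i$ be concave. Assume (S1)–(S3), with $h$ finite and uniquely minimized at a point $\tilde\theta$ in the support of $\pi$. Suppose that adapted variables $L_i$ satisfy $\limsup n^{-1}\sum_iL_i^2<\infty$ almost surely and, on a fixed neighbourhood of $\tilde\theta$,*

$$|\ell_i(\tilde\theta)|\le L_i,\qquad|\ell_i(\theta)-\ell_i(\tilde\theta)|\le L_i|\theta-\tilde\theta|.$$

*Then (C1)–(C3) hold with $h_*=h(\tilde\theta)$, and $\Lambda_n\to-h(\tilde\theta)$ almost surely.*

*Proof.* The function $h$ is convex, hence continuous, so $h(\Theta)=h(\tilde\theta)$ and (C1) holds. Concave functions that converge on a dense subset of an open convex set converge locally uniformly (Rockafellar, 1970, Theorem 10.8). Thus $n^{-1}\log R_n\to-h$ locally uniformly, almost surely.

Let $U$ be a small ball of radius $\rho$ about $\tilde\theta$. There is a $c>0$ such that, eventually, $\log R_n(\theta)-\log R_n(\tilde\theta)$ is at most $-4cn$ on the boundary of $U$ and at least $-cn$ on a smaller ball. Since $\max_{i\le n}L_i=O(\sqrt n)$, the bounds $-3cn$ and $-2cn$ hold after deleting any one term. By concavity, the upper bounds extend to all of $U^c$. Hence $\pi_n(U^c)$ and $\max_i\pi_{n,-i}(U^c)$ are $O(e^{-cn})$.

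This gives (C2), and it gives (C3) with $A=U$ and $b_i=(1+\rho)L_i$. Also $\hat V_n\le2\pi_n(U^c)+2\rho\,n^{-1}\sum_iL_i$. As $\rho$ is arbitrary, $V_n\to0$, and Theorem 2 applies. ∎

Gaussian regression log-likelihoods are concave in $(\beta/\sigma,1/\sigma)$, where $\beta$ is the vector of coefficients. With bounded covariates and a stable true autoregression, one may take $L_i=C(1+y_i^2+y_{i-1}^2)$. Theorem 8 therefore supplies the uniformity needed in the forward linear, quadratic and AR(1) examples of CB, for any proper prior whose support contains $\tilde\theta$.

### 6.2 Nonparametric autoregression without a sieve

Let $y_i=\eta_0(x_i,y_1,\dots,y_{i-1})+\epsilon_i$, where $\epsilon_i\sim N(0,1)$ is independent of $x_i$ and the past. Let $\mathcal M_0$ place any prior on functions $\eta$ with $\|\eta-\eta_0\|_\infty\le C$, giving positive mass to every uniform neighbourhood of $\eta_0$.

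Write $\Delta_i$ for the value of $\eta-\eta_0$ at time $i$. Then $\ell_i=\Delta_i\epsilon_i-\Delta_i^2/2$, so (C3) holds with $b_i=C|\epsilon_i|+C^2/2$. If $\|\eta-\eta_0\|_\infty\le\delta$, the martingale strong law gives $\liminf n^{-1}\log R_n(\eta)\ge-\delta^2/2$. Fubini's theorem and Fatou's lemma then give (C1) with constant $0$.

Theorem 4(a) thus applies with no condition on the smoothness of $\eta$, the number of lags or the covariates.

### 6.3 Two optimal densities

Let $y_i\sim N(0,I_2)$. Model the data as $N((\theta,\theta^2-3/2),I_2)$, with $\theta$ uniform on $[-2,2]$. Here $h(\theta)=5/8+(\theta^2-1)^2/2$, which is minimized at $\theta=\pm1$. By Theorem 6(b), the limit points of $\Lambda_n$ fill the interval

$$\big[-\tfrac58-E\log\cosh Y,\ -\tfrac58\big],\qquad Y\sim N(0,1).$$

Consider a competing single density whose KL divergence lies strictly between $5/8$ and $5/8+E\log\cosh Y$. The BF eventually rejects this worse competitor. The PBF prefers it by an exponentially large factor infinitely often.

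### 6.4 A sphere of optimal densities

Let $y_i\sim N(0,I_d)$. Model the data as $N(\theta,I_d)$, with $\theta$ uniform on the unit sphere. Every parameter is optimal, and (C1)–(C3) hold with $h_*=1/2$ and $b_i=|y_i|+1/2$.

The posterior density is proportional to $\exp(\theta^{\mathsf T}\sum_iy_i)$. Hence $V_n$ is a continuous, positive function of $|\sum_iy_i|$ that tends to zero at infinity. The Gaussian random walk is transient for $d\ge3$ and recurrent for $d\le2$ (Chung and Fuchs, 1951). By Theorem 2, $\Lambda_n\to-1/2$ with probability one if $d\ge3$, and with probability zero if $d\le2$.

So uniqueness of the optimal density, which is necessary in Theorem 6, is not necessary in general.

## 7 Counterexamples

### 7.1 Failure without the envelope condition

Let the $y_i$ be iid $N(0,1)$, and let $\mathcal M_0$ consist of this law alone. Take $\Theta=\{1,2,\dots\}\cup\{\infty\}$ with the compact metric $|1/k-1/l|$. Let $\pi(\infty)=1/2$ and $\pi(k)=1/\{2k(k+1)\}$.

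With covariates $x_i=1/i$, parameter $k$ models the $y_i$ as independent $N(\eta_k(x_i),1)$ variables. Here $\eta_\infty\equiv1$ and

$$\eta_k(x_i)=\begin{cases}1,&i<k^2,\\2\sqrt k,&i=k^2,\\0,&k^2<i\le k^2+k,\\1+k^{-2},&i>k^2+k.\end{cases}$$

Thus parameter $k$ makes one very bad prediction, followed by $k$ good ones. It dominates the posterior when its bad prediction is left out.

**Theorem 9.** *This model satisfies all the hypotheses of Theorem 1 of CB, with unique minimizer $\tilde\theta=\infty$ and $h(\tilde\theta)=1/2$. Moreover, almost surely,*

$$\sup_{\theta\in\Theta}\Big|\frac1n\log R_n(\theta)+h(\theta)\Big|\to0,\qquad V_n\to0,\qquad\limsup_n\frac1n\sum_i\sup_\theta|\ell_i(\theta)|<\infty.$$

*Nevertheless,*

$$\limsup_n\frac1n\log FPBF^{(n)}(\mathcal M,\mathcal M_0)\le-\frac34\quad\text{almost surely.}$$

*Proof.* See Appendix B. ∎

In particular, uniform integrability on average in (C3) cannot be weakened to boundedness of the averages.

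### 7.2 Failure without (C2)

Let the $y_i$ be iid fair signs. Give the true law prior mass $1/2$, and spread the rest uniformly over $\theta\in\{-1,1\}^{\mathbb N}$. With $s_j=\theta_jy_{2j-1}$, define

$$e^{\ell_{2j-1}(\theta)}=1+\tfrac12s_j,\qquad e^{\ell_{2j}(\theta)}=1+\tfrac12\big(s_j-\tfrac12\big)y_{2j}.$$

These ratios lie in $[1/4,7/4]$, and averaging over the $s_j$ gives $Z_n=1$ for every $n$. So (C3) holds, and (C1) holds with $h_*=0$.

Deleting an even factor leaves the integral equal to $1$. Deleting an odd factor $i<n$ changes it to $1-y_{i+1}/8$. Therefore $\Lambda_n\to\frac14\log(64/63)>0$. Against the true law, the BF is identically one while the PBF grows exponentially. Condition (C2), which Theorem 3 does not need, thus cannot be dropped from Theorem 2(a).

## 8 Summary and future direction

The BF and the PBF need not have the same almost sure exponential rate. Under (C1)–(C3), they have the same rate exactly when the predictive spread of the posterior vanishes. This covers correctly specified models, convex iid models and stationary models with a consistent posterior. It excludes smooth iid models with finitely many distinct optimal densities, whenever there are at least two, because ties then recur forever.

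Our description of the limit points uses local limit theorems for independent sums, and we have not extended it to dependent data or singular minimizers. We have also treated only forward regression. The inverse regression theorems of CB use the same passage from fixed indices to averages, and it would be useful to find the corresponding criterion there.

## Appendix

### A A recurrence lemma

Let $S_n$ be a random walk in $\mathbb R^k$ whose steps are centred and square integrable, with nonsingular covariance. We use two classical facts. First, by Esseen (1968), there is a constant $C$ such that, for all $n$ and $\rho>0$,

$$\sup_zP(|S_n-z|\le\rho)\le C(1+\rho)^kn^{-k/2}.\tag{A.1}$$

Second, consider the lower bound

$$\liminf_n\,n^{k/2}\inf_{|z|\le2\sqrt n}P(|S_n-z|<\rho)>0.\tag{A.2}$$

For nonlattice steps, it holds for every $\rho>0$ by the local limit theorem of Stone (1965). For lattice steps with $k=1$, it holds when $\rho$ exceeds the span, by the lattice local limit theorem (Gnedenko and Kolmogorov, 1954). For $k=0$, both bounds are trivial.

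**Lemma 10.** *Let $(X_i,W_i)$ be iid centred square integrable vectors, with partial sums $(S_n,T_n)$. Suppose that $X_1$ has dimension $k\le2$ and nonsingular covariance, and that $\rho$ satisfies (A.2). Let $(0,v)$ lie in the range of the covariance matrix of $(X_1,W_1)$. Then, for every $z$ and $\eta>0$, almost surely infinitely many of the following events occur:*

$$B_n=\{|S_n-z|<\rho,\ |T_n/\sqrt n-v|<\eta\}.$$

*Proof.* Fix $\delta\in(0,1/4)$, and put $r=\lfloor\delta n\rfloor$ and $n'=n-2r$. The point $(0,v)$ lies in the support of the Gaussian limit of $(S_{n'},T_{n'})/\sqrt n$. So the event

$$|S_{n'}|<\sqrt r,\qquad|T_{n'}/\sqrt n-v|<\eta/2$$

has probability bounded away from zero for large $n$. Condition on the first $n'$ steps, within this event. By (A.2), the last $2r$ steps produce $|S_n-z|<\rho$ with probability at least $c_1r^{-k/2}$, where $c_1>0$ does not depend on $\delta$.

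Split these steps into two blocks of length $r$. Consider the event that $|S_n-z|<\rho$ and the $W$-sum over a given block has norm at least $\eta\sqrt n/4$. Apply Chebyshev's inequality to that block and (A.1) to the other. This bounds the probability of the event by

$$C(1+\rho)^kr^{-k/2}\cdot16\,\delta\,E|W_1|^2/\eta^2.$$

For small $\delta$, this is at most $c_1r^{-k/2}/4$. Subtracting it once for each block gives $P(B_n)\ge cn^{-k/2}$ for large $n$. Since $k\le2$, we have $\sum_nP(B_n)=\infty$.

For $n<l$, independence of increments and (A.1) give $P(B_n\cap B_l)\le C'n^{-k/2}(l-n)^{-k/2}$. The inequality of Kochen and Stone (1964) therefore yields

$$P(B_n\text{ infinitely often})\ge\limsup_N\frac{\big(\sum_{n\le N}P(B_n)\big)^2}{\sum_{n,l\le N}P(B_n\cap B_l)}>0.$$

The event on the left is invariant under finite permutations of the steps. By the Hewitt–Savage law, its probability is one. ∎

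### B Proof of Theorem 9

We have $h(\infty)=1/2$ and $h(k)=(1+k^{-2})^2/2$, so

$$k^{-2}\le h(k)-\tfrac12\le2k^{-2}.$$

The densities are bounded. They are continuous in $\theta$, because $\eta_k(x_i)=1$ whenever $k^2>i$.

Put $T_n=\sum_iy_i$. By the strong law, Gaussian tail bounds and Borel–Cantelli, almost surely

$$T_n=o(n),\qquad y_n=O(\sqrt{\log n}),\qquad\max_{j\le k}|T_{k^2+j}-T_{k^2}|=o(k).$$

Fix such a path. The constants below may depend on it, but not on $k$ or $n$.

**The likelihoods.** Put $e_i(k)=\ell_i(k)-\ell_i(\infty)$. With $a=\eta_k(x_i)$, this equals $(a-1)y_i-(a^2-1)/2$. Let $q=k^2+k$, and write $\sum_{i\le n}e_i(k)=I_n(k)+J_n(k)$, where $I_n$ collects the terms with $i\le q$.

For $n<k^2$ we have $I_n(k)=0$. Otherwise, uniformly in $n$,

$$I_n(k)=-2k+\tfrac12\min(k,n-k^2)+o(k),\tag{B.1}$$

and the single term $e_{k^2}(k)$ contributes $-2k+o(k)$. For $n\le q$ we have $J_n(k)=0$. Otherwise,

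$$J_n(k)=k^{-2}(T_n-T_q)-(n-q)\{h(k)-\tfrac12\}.\tag{B.2}$$

By (B.1), $\sup_k|I_n(k)|=O(\sqrt n)$. Since $q\{h(k)-1/2\}\le4$, (B.2) gives

$$\sup_k\big|J_n(k)+n\{h(k)-\tfrac12\}\big|\le4+2\max_{j\le n}|T_j|=o(n).$$

As $\log R_n(\infty)=T_n-n/2$, the asserted uniform convergence follows. Thus (S1)–(S5) hold with $\mathcal G_n=\Theta$, and (S6) and (S7) are automatic for this constant sieve.

Conditions (C1) and (C2) hold too, and the posterior mass of each finite $k$ tends to zero. Since $D_n(k,\infty)\le2n^{-1/2}+3k^{-2}$, we get $V_n\to0$. The envelope $\sup_\theta|\ell_i(\theta)|$ is at most $2+2|y_i|$ when $i$ is not a square, and it is $O(k)$ when $i=k^2$. Its averages are therefore bounded.

We need two more bounds. First, $I_n(k)\le C$ by (B.1). Also $T_n-n\le C$ and $|T_q|\le Cq$, so for $n>q$,

$$J_n(k)\le k^{-2}\{(T_n-n)+(q-T_q)\}\le C'.$$

Second, (B.2) bounds $|J_n(k)|$ directly. After enlarging $C$, we have

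$$\sum_{i\le n}e_i(k)\le C,\qquad|J_n(k)|\le Cn/k^2.\tag{B.3}$$

**Indices that are not squares.** By (2.2) and Jensen's inequality, $\log\{c_{n,i}/f_i(\infty)\}\le\langle e_i\rangle$. Uniformly in $k$, the sum of $|e_i(k)|$ over the squares $i\le n$ is $O(\sqrt{n\log n})$. By (B.3), the sum of $\log\{c_{n,i}/f_i(\infty)\}$ over the other indices is therefore at most $o(n)$.

**Indices that are squares.** We have

$$\frac{c_{n,i}}{f_i(\infty)}=\frac{\sum_{k\in\Theta}\pi(k)\exp\sum_{j\le n}e_j(k)}{\sum_{k\in\Theta}\pi(k)\exp\sum_{j\le n,\,j\ne i}e_j(k)}.$$

The numerator is at most $e^C$, and the denominator is at least $\pi(\infty)=1/2$. So all these ratios are bounded above by a constant.

Now fix $\delta\in(0,1)$, and let $i=k^2$ with $\delta\sqrt n\le k\le\sqrt n-1$. Then $q\le n$. By (B.1) and (B.3), the term of the denominator with index $k$ is at least

$$\pi(k)\exp\{k/2-o(k)-C/\delta^2\}.$$

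Hence $\log\{c_{n,i}/f_i(\infty)\}\le-k/2+o(k)$. Summing over these $k$ gives at most $-(1-\delta^2)n/4+o(n)$, and the remaining squares contribute at most $O(\sqrt n)$.

Adding $n^{-1}\log R_n(\infty)\to-1/2$, we conclude that $\limsup\Lambda_n\le-1/2-(1-\delta^2)/4$. Since $\delta$ is arbitrary and $\Lambda_n(\mathcal M_0)=0$, the theorem follows. ∎

## References

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* 27, 536–561.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* 37, 51–58.

Chatterjee, D. and Bhattacharya, S. (2020). Convergence of pseudo-Bayes factors in forward and inverse regression problems. arXiv:2006.06020.

Chatterjee, D., Maitra, T. and Bhattacharya, S. (2020). A short note on almost sure convergence of Bayes factors in the general set-up. *Amer. Statist.* 74, 17–20.

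Choi, J., Spencer, N. A. and Dey, D. K. (2026). Robust Bayesian predictive model selection using Bregman divergence. arXiv:2606.10409.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9, 290–308.

Geisser, S. and Eddy, W. F. (1979). A predictive approach to model selection. *J. Amer. Statist. Assoc.* 74, 153–160.

Gelfand, A. E. and Dey, D. K. (1994). Bayesian model choice: asymptotics and exact calculations. *J. Roy. Statist. Soc. B* 56, 501–514.

Gnedenko, B. V. and Kolmogorov, A. N. (1954). *Limit Distributions for Sums of Independent Random Variables.* Addison-Wesley.

Høgsgaard, M. M., Rebeschini, P. and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.

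Kass, R. E. and Raftery, A. E. (1995). Bayes factors. *J. Amer. Statist. Assoc.* 90, 773–795.

Kepplinger, D., Vidyashankar, A. N. and Dey, D. K. (2026). Uniform inference for Bayesian prediction and model comparison. arXiv:2612.44090.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* 8, 248–251.

Lardy, T., Grünwald, P. and Harremoës, P. (2024). Reverse information projections and optimal e-statistics. *IEEE Trans. Inform. Theory* 70, 7616–7631.

Li, J. Q. (1999). *Estimation of Mixture Models.* Ph.D. thesis, Yale University.

Nagayasu, S. and Watanabe, S. (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Statist.* 3, 1039–1074.

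Sivula, T., Magnusson, M., Matamoros, A. A. and Vehtari, A. (2020). Uncertainty in Bayesian leave-one-out cross-validation based model comparison. arXiv:2008.10296.

Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* 36, 546–551.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32, 2028–2043.

Watanabe, S. (2010). Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. *J. Mach. Learn. Res.* 11, 3571–3594.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. B* 86, 1–27.
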